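# Contrastive Learning with the Wrong Similarity Still Solves Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is known to recover the latent variables behind the data when the similarity in its loss matches the distribution of positive pairs. This distribution is unknown in practice, and experiments suggest that the match is unnecessary. We prove this for InfoNCE with the similarity $-\|\cdot\|_p^p$, $1\le p\le2$, when positive pairs differ by a small latent step. For nonparametric classes of step laws and marginals, every measurable encoder of the latent dimension that nearly minimizes the loss nearly inverts the generator, up to an affine map. The affine maps that occur are exactly those that *linear* quasi-maximum-likelihood ICA would select if it observed the latent steps. As a consequence, one fixed loss disentangles Gaussian scale mixtures, including sparse and dependent ones, as far as they are identifiable at all. The reduction to linear ICA fails for every $p$ outside $[1,2]$. Its proof rests on a rigidity theorem for volume-preserving maps between normed spaces.

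## 1 Introduction

Contrastive methods train an encoder to keep related observations close and to push unrelated ones apart (van den Oord et al., 2018; Chen et al., 2020). Zimmermann et al. (2021) explained why the resulting features are useful: minimizers of the InfoNCE loss invert the process that generated the data. Their proof reads the loss as a cross-entropy, which is smallest when the conditional distribution implied by the encoder equals the true one. It needs a uniform latent marginal and a loss built from the true log-density of the positive pairs.

Their experiments indicate that neither assumption is essential. A Gaussian similarity reaches $R^2=99.60\%$ on Gaussian pairs and $99.64\%$ on Laplace pairs. The cross-entropy argument says nothing about the second number. No encoder makes the two conditionals equal, and a flexible encoder might bend, fold or tear the latent space to compensate for the wrong similarity.

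In linear independent component analysis (ICA), tolerance to a wrong source density is well understood, and it is what makes the method practical (Pham & Garat, 1997; Cardoso, 1998). We show that nonlinear contrastive learning inherits this tolerance when the latent steps are small, as they are between nearby video frames.

Our contributions are as follows.

- We prove affine identifiability for the unmodified InfoNCE loss with a misspecified conditional and a non-uniform marginal. The encoder need not be continuous or injective. We also determine exactly which affine maps occur (Theorems 1 and 2).
- We show that a fixed loss recovers the individual factors on a nonparametric class of step laws (Theorem 3). A box-shaped output space can do so even for Gaussian steps (Theorem 4).
- We show that the small-step limit and the range $1\le p\le2$ are both necessary for the reduction (Proposition 3). For $p>2$ we give a modified loss for which it holds.

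## 2 Related Work

**Contrastive learning.** Wang & Isola (2020) split InfoNCE into an alignment and a uniformity term, and Zimmermann et al. (2021) derived identifiability from this split. Later work enlarged the model so that it can match more data distributions. Matthes et al. (2023) add learnable terms that absorb non-uniform marginals, but their distance must still agree with the true one. Rusak et al. (2025) learn anisotropic weights, and Mikulasch & Zenke (2026) extend distribution matching to predictive models. Von Kügelgen et al. (2021) need no parametric conditional, and identify a block of invariant factors up to a nonlinear bijection. Our loss is fixed, and in general no encoder makes it fit the data.

**Nonlinear ICA.** Hyvärinen & Morioka (2017) and Hyvärinen et al. (2019) treat unknown source laws by learning a discriminator that can represent the true density ratio. Klindt et al. (2021) assume generalized Laplace transitions and fit the matching model. Small steps are used by Singer & Coifman (2008) and Peterfreund et al. (2020), whose methods estimate or whiten local covariances. Buchholz & Schölkopf (2024) apply Euclidean rigidity to nearly isometric generators. Our generator is an arbitrary injection.

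The linear calculations behind Theorem 3 are of a familiar kind. See Palmer et al. (2010) on super-Gaussian sources, Hyvärinen & Hurri (2004) on dependent variances, and Hu & Huang (2023) on $\ell^1$ volume criteria. What is new is that they determine the nonlinear solution.

**Continuum limits and rigidity.** Cai et al. (2026) show that the uniformity term of a fixed regular encoder tends to an entropy. Calder et al. (2026) derive related gradient energies for SNE and t-SNE on smooth embeddings. Identifiability requires control of arbitrary near-minimizers, which we obtain with compactness methods in the style of Bourgain et al. (2001) and Ponce (2004). Our rigidity theorem is a non-Euclidean relative of the Liouville–Reshetnyak theorem, by which a Lipschitz map with gradient in $SO(N)$ is affine (Reshetnyak, 1967).

## 3 Theory

Observations are $x=g(z)$, where $g:\mathcal Z\to\mathbb R^K$ is an injective Borel map and $\mathcal Z\subset\mathbb R^N$. An encoder is a Borel map $f:\mathbb R^K\to\mathbb R^N$. We work with $h=f\circ g$, which ranges over all Borel maps $\mathcal Z\to\mathbb R^N$. Anchors $z$ and negatives $z^-$ are drawn independently from a density $\rho$. The positive is $\tilde z=z+\sigma v$, where $\sigma>0$ is the step size. We assume the following.

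**(A1)** $\mathcal Z$ is bounded, connected, and a finite union of open convex sets. The density $\rho$ is continuous and lies between two positive constants.

**(A2)** A random vector $\xi$ with law $\nu$, the *step law*, satisfies $\mathbb E|\xi|^p<\infty$. On some ball $B(0,r_0)$, $\nu$ is at least a positive multiple of Lebesgue measure.

**(A3)** Given $z$, the vector $v$ has law $w_\sigma(z,v)\,\nu(dv)$. The weight $w_\sigma$ vanishes if $z+\sigma v\notin\mathcal Z$ and otherwise lies between two fixed positive constants. As $\sigma\to0$, it tends to $1$ uniformly on compact subsets of $\mathcal Z\times\mathbb R^N$.

The main example of (A3) is $\tilde z=z+\sigma\xi$ conditioned to lie in $\mathcal Z$, as in the convex-body model of Zimmermann et al. (2021). The step may be skewed, multimodal or partly singular, and its coordinates may be dependent.

We study the loss

$$\mathcal L_\sigma(h)=\mathbb E\,\|h(\tilde z)-h(z)\|_p^p+\mathbb E_z\log\mathbb E_{z^-}\,e^{-\|h(z^-)-h(z)\|_q^q},\tag{1}$$

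which is set to $+\infty$ if the first term is infinite. Except in Proposition 3, we take $p\ge1$ and $q=\min(p,2)$.

For $1\le p\le2$, (1) is the usual InfoNCE loss with infinitely many negatives. A temperature would only rescale $h$. The cases $p=1$ and $p=2$ are the Laplace and Gaussian similarities. For $p>2$, (1) is our modified loss.

A sequence $h_\sigma$ with $\sigma\to0$ is *asymptotically optimal* if $\mathcal L_\sigma(h_\sigma)-\inf\mathcal L_\sigma\to0$.

The argument has three steps. First, limits of such sequences solve a linear ICA problem at almost every point. Second, they must use the same solution at every point. Third, we solve the linear problem. All proofs are in the Appendix.

### 3.1 Contrastive learning reduces to linear ICA at every point

For $F\in\mathbb R^{N\times N}$, put

$$W(F)=\mathbb E\|F\xi\|_p^p-\log|\det F|,\qquad W^*=\min W,\qquad\mathcal K=\operatorname{argmin}W.$$

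Up to a constant, $W$ is the negative log-likelihood of linear ICA applied to $\xi$ with the possibly wrong source density $\propto e^{-|t|^p}$. Let $Z_q=\int_{\mathbb R^N}e^{-\|y\|_q^q}\,dy$.

**Theorem 1 (The loss converges to the linear ICA objective).** *As $\sigma\to0$,*

$$\inf_h\mathcal L_\sigma(h)=N\log\sigma+\log Z_q+\int\rho\log\rho+W^*+o(1).$$

*For each $F\in\mathcal K$, the encoders $h_\sigma(z)=Fz/\sigma$ are asymptotically optimal.*

*Conversely, let $h_\sigma$ be asymptotically optimal. Then a subsequence of $\sigma(h_\sigma-\mathbb Eh_\sigma(z))$ converges in $L^p(\mathcal Z)$ to a locally Lipschitz map $u$. This map is injective on a set of full measure, and $\nabla u\in\mathcal K$ almost everywhere.*

The marginal contributes only a constant, so it does not distort the limit.

### 3.2 Misspecified contrastive learning identifies the factors up to affine maps

By (A2), $\|a\|_\xi=(p\,\mathbb E|a\cdot\xi|^p)^{1/p}$ is a norm. Writing $F_i$ for the rows of $F$, we have

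$$W(F)=\frac1p\sum_i\|F_i\|_\xi^p-\log|\det F|.$$

Optimizing the length of each row gives

$$\mathcal K=\operatorname{argmax}\{|\det F|:\ \|F_i\|_\xi\le1\text{ for all }i\}.\tag{2}$$

In particular, $\mathcal K$ is nonempty and compact.

The condition $\nabla u\in\mathcal K$ alone does not make $u$ affine, as the fold $z\mapsto|z|$ shows. Nor does it exhibit $u$ as an isometry, so the Mazur–Ulam type theorems of the matched theory do not apply. The following result takes their place.

**Proposition 1 (Maps of maximal volume are affine).** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ that is differentiable away from $0$, and define $\mathcal K$ by (2) with this norm. Let $\mathcal Z$ be open and connected. Suppose that $u:\mathcal Z\to\mathbb R^N$ is locally Lipschitz, is injective on a set of full measure, and satisfies $\nabla u\in\mathcal K$ almost everywhere. Then $u$ is affine.*

Together with Theorem 1, this gives our main result.

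**Theorem 2 (Identifiability under misspecification).** *Assume (A1)–(A3). If $p=1$, assume also that $\xi$ has a density. For every $\varepsilon>0$ there is $\eta>0$ such that, whenever $\sigma<\eta$ and $\mathcal L_\sigma(h)\le\inf\mathcal L_\sigma+\eta$, there are $F\in\mathcal K$ and $b\in\mathbb R^N$ with*

$$\mathbb E\,|\sigma h(z)-Fz-b|^p<\varepsilon.\tag{3}$$

*If $p>1$, the individual steps are recovered as well, with the same $F$:*

$$\mathbb E\,\big|h(\tilde z)-h(z)-F(\tilde z-z)/\sigma\big|^p<\varepsilon.\tag{4}$$

By Theorem 1, every $F\in\mathcal K$ occurs, so $\mathcal K$ is exactly the remaining ambiguity. For $p=2$, Hadamard's inequality gives

$$\mathcal K=\{F:F\,\mathbb E[\xi\xi^\top]F^\top=I/2\}.$$

The Gaussian similarity therefore inverts the generator and whitens the steps, whatever their shape.

The result extends to finitely many negatives. Let $\mathcal L_{\sigma,M}$ be the InfoNCE loss with similarity $-\|\cdot\|_p^p$ and $M$ independent negatives.

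**Proposition 2 (Finitely many negatives).** *Let $1\le p\le2$ and $\beta\ge1$. If $h$ takes values in $[-\beta,\beta]^N$, then*

$$|\mathcal L_{\sigma,M}(h)-\log M-\mathcal L_\sigma(h)|\le C_N\,\beta^{N+p}/M.$$

Take $\beta=R/\sigma$, where $[-R,R]^N\supset F\mathcal Z$ for some $F\in\mathcal K$, and let $M\sigma^{N+p}\to\infty$. Near-minimizers of $\mathcal L_{\sigma,M}$ with this output range are then asymptotically optimal, and Theorem 2 applies. Since $\sigma h$ is bounded, the convergence in (3) also holds in $L^2$. Hence the $R^2$ score tends to $1$.

### 3.3 A fixed loss identifies the individual factors

By Theorems 1 and 2, all asymptotically optimal encoders disentangle the factors precisely when $\mathcal K$ consists of scaled permutation matrices. This holds for large classes of step laws.

**Theorem 3 (Disentanglement with an unknown step law).** *Assume (A1)–(A3). In each case below, the conclusion of Theorem 2 holds, and $D$ is a positive diagonal matrix determined by $\nu$ and $p$.*

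*(a) Let $1\le p<2$ and $\xi_j=s_jG_j$, where $G$ is a standard Gaussian vector and $s\in[0,\infty)^N$ is a random vector independent of $G$. Call $j$ and $l$ equivalent if $s_j=cs_l$ almost surely for a constant $c>0$. Then*

$$\mathcal K=\{OD^{-1}:\ O\text{ is orthogonal and each of its rows is supported in one equivalence class}\}.$$

*If no two scales are proportional, the factors are thus recovered up to permutation, sign and scale.*

*(b) Let $p=4$, and let the $\xi_j$ be independent and centered. Suppose their kurtoses $k_j=\mathbb E\xi_j^4/(\mathbb E\xi_j^2)^2$ satisfy $k_jk_l<9$ for $j\ne l$. Then $\mathcal K=\{OD^{-1}:O\text{ is a signed permutation}\}$.*

In (a), assumption (A2) says only that $\mathbb E|s|^p<\infty$ and that, with positive probability, all $s_j$ are nonzero. No density is required. The class includes independent Laplace, logistic and Student steps with finite $p$-th moment, steps with dependent volatilities, and steps that leave a random subset of factors unchanged.

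The ambiguity in (a) cannot be reduced by any method. If $O$ rotates within the equivalence classes, then $T=DOD^{-1}$ preserves $\nu$. The latents $Tz$ with generator $g\circ T^{-1}$ satisfy the same assumptions and produce the same observations.

The criterion also predicts failures. Take $p=1$ and $\xi$ uniform on $[-1,1]^2$. Scaled permutations reach determinant $4$ in (2), whereas the rows $\frac32(1,\pm1)$ reach $\frac92$. The Laplace similarity then inverts the generator but mixes the factors. Part (b) supplies a loss that separates them.

Zimmermann et al. (2021) observed that a box-shaped output space yields disentanglement even for Gaussian steps, and attributed this to the geometry of the box. We prove this for boxes of fixed size.

**Theorem 4 (A small box selects the axes).** *Assume (A2) and (A3) with $\mathcal Z=(0,1)^N$, $\rho\equiv1$, $p=2$ and $\mathbb E\xi\xi^\top=\lambda I$. Fix $0<\ell\le(2\lambda)^{-1/2}$. Let $h_\sigma$ minimize $\mathcal L_\sigma$ up to $o(1)$ among encoders with values in $[0,\ell/\sigma]^N$. Then the $L^2$ distance from $\sigma h_\sigma/\ell$ to the set of symmetries of the unit cube tends to $0$.*

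### 3.4 The small-step limit and the range of exponents are necessary

**Proposition 3.** *Let $\mathcal Z=(0,1)$ and $\rho\equiv1$, and let $\tilde z$ be $z+\sigma\xi$ conditioned to lie in $\mathcal Z$. Consider unmodified InfoNCE, that is, (1) with $q=p$.*

*(a) For $p=2$, $\xi$ uniform on $[-1,1]$ and any $\sigma<1/4$, no nonconstant affine $h$ minimizes $\mathcal L_\sigma$.*

*(b) For $0<p<1$ and the matching step density $\propto e^{-|v|^p}$, the discontinuous encoders $(z+\mathbf 1_{z>1/2})/\sigma$ are asymptotically optimal.*

*(c) For each $p>2$, there are a mixture $\nu$ of two centered Gaussians and a constant $\gamma>0$ such that, for all small $\sigma$, every affine $h$ satisfies $\mathcal L_\sigma(h)\ge\inf\mathcal L_\sigma+\gamma$.*

Part (a) rules out a general exact theorem at fixed step size. In (b), tearing the latent space is asymptotically free, as it is for t-SNE (Calder et al., 2026). In (c), the encoder gains by bunching its outputs at the scale of one step. The same mechanism makes soft particles cluster when their interaction is not positive definite (Likos et al., 2001). Part (c) refutes Theorem 1 for $q=p>2$. It does not decide whether such encoders are affine at large scales.

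## 4 Comparison with Experiments

We ran no new experiments. The table compares our predictions with Tables 1 and 2 of Zimmermann et al. (2021), for uniform latents on a box.

| Step law | Similarity | Output space | Predicted ambiguity | $R^2$ [%] | Mean correlation [%] |
|---|---|---|---|---|---|
| Laplace | $p=1$ | unbounded | permutation (Thm. 3) | – | 98.57 |
| Normal | $p=2$ | unbounded | rotation (Thm. 2) | 99.60 | 58.26 |
| Laplace | $p=2$ | unbounded | rotation (Thm. 2) | 99.64 | 59.67 |
| Normal | $p=2$ | box | permutation (Thm. 4) | – | 99.77 |
| Laplace | $p=2$ | box | permutation (Thm. 4) | – | 99.76 |

They also found that recovery survives a non-uniform marginal until the marginal becomes as concentrated as the conditional. That is the point at which the steps stop being small.

The agreement is qualitative. Their batch size is far below what Proposition 2 requires, their box size is learned, and our positive results do not cover their runs with exponent $3$.

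## 5 Conclusion

For small latent steps, contrastive learning on a nonlinear mixture has the same solutions as linear ICA on the unobserved steps. Inverting the generator therefore requires neither the right conditional nor a uniform marginal. The similarity determines only the basis in which the latents are returned, and coarse knowledge of the steps, such as sparsity, suffices to obtain the true axes.

Our results concern near-minimizers of the population loss with output dimension $N$, and they give no rate in $\sigma$. Rates, wider encoders and step laws that vary strongly with $z$ are not addressed here.

## A Appendix

### A.1 Assumptions and notation

Throughout, $t=r_0\sigma/\operatorname{diam}\mathcal Z$, and $\sigma\le1$ is small enough that $t<1$. The constants $c,C>0$ do not depend on $\sigma$ or on the encoder. We write $H$ for differential entropy, with $H=-\infty$ for laws without a density, and $\Phi(F)=\mathbb E\|F\xi\|_p^p$.

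**Generative process.** Conditioning on $\tilde z\in\mathcal Z$ gives

$$w_\sigma(z,v)=\frac{\mathbf 1_{\mathcal Z}(z+\sigma v)}{\mathbb P(z+\sigma\xi\in\mathcal Z)}.$$

If $z$ lies in the convex piece $\Omega$, then $\mathcal Z\cap B(z,r_0\sigma)$ contains $z+t(\Omega-z)$. By (A2), the denominator is therefore at least $c$. It tends to $1$ uniformly on compact subsets of $\mathcal Z$, so (A3) holds.

**Model.** Put $u=\sigma h$, let $\mu$ be the law of $u(z)$, and let $\kappa_\sigma(y)=\sigma^{-N}e^{-\|y/\sigma\|_q^q}/Z_q$. Then

$$\mathcal L_\sigma(h)=N\log\sigma+\log Z_q+A_\sigma(u)+U_\sigma(u),$$

where

$$A_\sigma(u)=\sigma^{-p}\,\mathbb E\|u(\tilde z)-u(z)\|_p^p,\qquad U_\sigma(u)=\mathbb E\log(\kappa_\sigma*\mu)(u(z)).$$

Neither term changes when a constant is added to $u$.

**Standard facts.** Besides the Poincaré inequality, Rellich's theorem and the area formula, we use the following.

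- **(F1)** For $1\le q\le2$, the density $\propto e^{-|y|^q}$ on $\mathbb R$ is a mixture of centered Gaussian densities (West, 1987).
- **(F2)** $\mathrm{KL}(\mu\|\pi_0)=\sup_\phi\{\int\phi\,d\mu-\log\int e^\phi\,d\pi_0\}$ over bounded continuous $\phi$ (Dupuis & Ellis, 1997). By approximation, bounded Lipschitz $\phi$ suffice.
- **(F3)** For $u\in BV(\mathcal Z)$, write $Du=\nabla u\,dz+D^su$, with $D^su$ singular. Up to a null set, $\mathcal Z$ splits into countably many Borel sets, on each of which $u$ and $\nabla u$ agree with a $C^1$ map and its derivative (Evans & Gariepy, 1992, §6.6).
- **(F4)** Let $u$ be Lipschitz on a closed ball $\bar B$. The degree $\deg(u,B,y)$ is locally constant off $u(\partial B)$ and vanishes off $u(\bar B)$. For almost every $y$ it equals $\sum_{z\in B\cap u^{-1}(y)}\operatorname{sign}\det\nabla u(z)$ (Fonseca & Gangbo, 1995).

### A.2 Proofs for Section 3.1

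We first show that the alignment term forces regularity.

**Lemma 1 (Compactness).** *If $A_\sigma(u)<\infty$, then $u\in L^p(\mathcal Z)$ and*

$$\|u-\mathbb Eu(z)\|_{L^p}\le CA_\sigma(u)^{1/p}.$$

*If $\sigma\to0$ while $A_\sigma(u_\sigma)$ and $\mathbb Eu_\sigma(z)$ stay bounded, then a subsequence of $u_\sigma$ converges in $L^p$. The limit lies in $W^{1,p}(\mathcal Z)$ if $p>1$ and in $BV(\mathcal Z)$ if $p=1$.*

*Proof.* Let

$$a(z)=\sigma^{-N-p}\int_{\mathcal Z\cap B(z,r_0\sigma)}|u(z')-u(z)|^p\,dz'.$$

By (A1)–(A3), $\int a\le CA_\sigma(u)$. Finitely many balls $B(z,r_0\sigma)$ with $a(z)<\infty$ cover $\mathcal Z$, so $u\in L^p$.

Fix a convex piece $\Omega$ and a probability density $\varphi\in C_c^\infty(\Omega)$. For $z\in\Omega$, put

$$\bar u(z)=\int\varphi(s)\,u(z+t(s-z))\,ds.$$

A change of variables shows that $\bar u$ is smooth. Since $\int\nabla\varphi=0$,

$$\nabla\bar u(z)=-\frac{1-t}{t}\int\big[u(z+t(s-z))-u(z)\big]\,\nabla\varphi(s)^\top ds.$$

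The point $z+t(s-z)$ lies in $\Omega\cap B(z,r_0\sigma)$. Hölder's inequality therefore gives

$$|\bar u-u|\le C\sigma a^{1/p},\qquad|\nabla\bar u|\le Ca^{1/p}\quad\text{on }\Omega.\tag{5}$$

The Poincaré inequality for $\bar u$ yields a constant $b_\Omega$ with $\|u-b_\Omega\|_{L^p(\Omega)}\le CA_\sigma(u)^{1/p}$. The constants of overlapping pieces differ by at most $CA_\sigma(u)^{1/p}$. Since $\mathcal Z$ is connected, the first claim follows.

For the second claim, the maps $\bar u_\sigma$ are bounded in $W^{1,p}(\Omega)$, and $\bar u_\sigma-u_\sigma\to0$ in $L^p(\Omega)$ by (5). Apply Rellich's theorem on each piece. ∎

Next we bound the two terms of the loss from below. Define

$$\Delta_\sigma(z,v)=w_\sigma(z,v)^{1/p}\,\frac{u_\sigma(z+\sigma v)-u_\sigma(z)}{\sigma},$$

with value $0$ where $w_\sigma=0$. Let $\mathcal X$ be the $L^p$ space of the measure $\rho(z)\,dz\,\nu(dv)$ with values in $(\mathbb R^N,\|\cdot\|_p)$. Then $A_\sigma(u_\sigma)=\|\Delta_\sigma\|_{\mathcal X}^p$.

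**Lemma 2 (Alignment).** *If $u_\sigma\to u$ in $L^p$ and $A_\sigma(u_\sigma)$ is bounded, then*

$$\liminf A_\sigma(u_\sigma)\ge\int\rho\,\Phi(\nabla u)+c\,|D^su|(\mathcal Z).$$

*If $p>1$, then moreover $\Delta_\sigma\rightharpoonup\nabla u(z)v$ weakly in $\mathcal X$.*

*Proof.* Let $\psi\in C_c^\infty(\mathcal Z\times\mathbb R^N)$. The $\Delta_\sigma$ are bounded in $\mathcal X$, and $w_\sigma\to1$ uniformly on the support of $\psi$. Hence

$$\iint\psi\,\Delta_\sigma\,dz\,d\nu=\iint u_\sigma(z)\,\frac{\psi(z-\sigma v,v)-\psi(z,v)}{\sigma}\,dz\,d\nu+o(1)\longrightarrow-\iint u\,(v\cdot\nabla_z\psi)\,dz\,d\nu.$$

For $p>1$ we have $D^su=0$, and this identifies the weak limit. The inequality is then weak lower semicontinuity of the norm.

For $p=1$, write $Du=\theta|Du|$ with $|\theta|=1$. The measures $\rho\Delta_\sigma\,dz\,d\nu$ have bounded mass, and $\rho$ is continuous. They therefore converge weakly-* on $\mathcal Z\times\mathbb R^N$ to $\rho(z)\,\theta(z)v\,|Du|(dz)\,\nu(dv)$. Lower semicontinuity of the total variation of each component gives

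$$\liminf A_\sigma(u_\sigma)\ge\int\rho\,\Phi(\theta)\,d|Du|=\int\rho\,\Phi(\nabla u)\,dz+\int\rho\,\Phi(\theta)\,d|D^su|.$$

Finally, $\rho\,\Phi(\theta)\ge c$ by (A1) and (A2). ∎

**Lemma 3 (Uniformity).** *For $u\in L^1$,*

$$U_\sigma(u)\ge-N\log(1+\mathbb E|u(z)|)-C.$$

*If $u_\sigma\to u$ in $L^1$, then $\liminf U_\sigma(u_\sigma)\ge-H(u(z))$.*

*Proof.* Applying (F1) in each coordinate shows that $\kappa_1$ is a mixture of centered Gaussians. This is the only use of $q\le2$. Let $S$ be the mixing variable. Given $S$, let $Y$ be a centered Gaussian vector with half the corresponding covariance, and let $\gamma_S$ be the density of $\sigma Y$. Then $\kappa_\sigma=\mathbb E_S[\gamma_S*\gamma_S]$. Also $\mathbb E|Y|<\infty$, because $\sqrt2\,Y$ has density $\kappa_1$.

Take $X=u(z)$ independent of $(S,Y)$, and put

$$R=(\mu*\gamma_S)(X+\sigma Y),\qquad m=(\mu*\kappa_\sigma)(X).$$

By symmetry of $\gamma_S$, we have $\mathbb E[R\mid X]=m$.

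Let $\pi$ be any probability density with Lipschitz logarithm. Since $\mu*\gamma_S$ is the conditional density of $X+\sigma Y$ given $S$, we have $\mathbb E[\pi(X+\sigma Y)/R]=1$. Now

$$\log\frac{\pi(X+\sigma Y)}{m}\le\Big(\frac{\pi(X+\sigma Y)}{R}-1\Big)+\Big(\frac Rm-1\Big),$$

and the right side has mean zero. Thus

$$U_\sigma(u)\ge\mathbb E\log\pi(u(z)+\sigma Y).\tag{6}$$

Choosing $\pi\propto e^{-|y|/s}$ with $s=1+\mathbb E|u(z)|$ proves the first claim.

For the second, (6) gives $\liminf U_\sigma(u_\sigma)\ge\mathbb E\log\pi(u(z))$ for each fixed $\pi$. Take $\pi\propto\pi_0e^\phi$, where $\pi_0\propto e^{-|y|}$ and $\phi$ is bounded and Lipschitz. By (F2), the supremum over $\phi$ equals

$$\mathrm{KL}(\mu\|\pi_0)+\int\log\pi_0\,d\mu=-H(u(z)).\qquad∎$$

**Lemma 4 (Entropy penalizes overlaps).** *If $u\in BV(\mathcal Z)$ and $H(u(z))>-\infty$, then*

$$-H(u(z))\ge\int\rho\log\rho-\int\rho\log|\det\nabla u|.$$

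*Equality implies that $u$ is injective on a set of full measure.*

*Proof.* Discard the null set in (F3). By the area formula, the set where $\det\nabla u=0$ has a null image. Since $u(z)$ has a density, that set is itself null. Let $E$ be what remains of $\mathcal Z$. The area formula on each piece shows that $u(z)$ has density

$$r(y)=\sum_{z\in E:\,u(z)=y}\frac{\rho(z)}{|\det\nabla u(z)|}.$$

Hence $r(u(z))\ge\rho(z)/|\det\nabla u(z)|$ on $E$, strictly whenever $u(z)$ has a second preimage in $E$. Take logarithms and integrate against $\rho$. All integrals are finite, because $H(u(z))>-\infty$ and $\nabla u\in L^1$. ∎

**Proof of Theorem 1.** Let $F$ be invertible. Dominated convergence gives $A_\sigma(Fz)\to\Phi(F)$. Gibbs' inequality gives $U_\sigma(Fz)\le-H(Fz)$. Therefore

$$\limsup\,(A_\sigma+U_\sigma)(Fz)\le\int\rho\log\rho+W(F).\tag{7}$$

By Lemmas 1 and 3, every map with finite alignment satisfies

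$$A_\sigma+U_\sigma\ge A_\sigma-N\log(1+CA_\sigma^{1/p})-C.\tag{8}$$

In particular, the infimum of the loss is finite.

Let $h_\sigma$ be asymptotically optimal and put $u_\sigma=\sigma(h_\sigma-\mathbb Eh_\sigma(z))$. By (7) and (8), $A_\sigma(u_\sigma)$ is bounded. By Lemma 1, every subsequence has a further subsequence converging in $L^p$ to some $u$. Lemma 3 and (7) show that $H(u(z))>-\infty$. Along this subsequence, Lemmas 2–4 give

$$\begin{aligned}\liminf\,(A_\sigma+U_\sigma)(u_\sigma)&\ge\int\rho\,\Phi(\nabla u)+c|D^su|(\mathcal Z)-H(u(z))\\&\ge\int\rho\log\rho+\int\rho\,W(\nabla u)+c|D^su|(\mathcal Z)\\&\ge\int\rho\log\rho+W^*.\end{aligned}\tag{9}$$

Comparing with (7) for $F\in\mathcal K$ proves the formula for the infimum and the asymptotic optimality of $Fz/\sigma$.

The comparison also forces equality throughout (9). Thus $D^su=0$, $\nabla u\in\mathcal K$ almost everywhere, and $u$ is injective on a set of full measure. Since $\mathcal K$ is compact, $u$ has a locally Lipschitz representative.

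Finally, the lower bounds of Lemmas 2 and 3 add up to the limit of the sum, so each term converges to its own bound. We record that

$$A_\sigma(u_\sigma)\to\int\rho\,\Phi(\nabla u).\tag{10}$$

∎

### A.3 Proofs for Section 3.2

**Proof of Proposition 1.** Let $d>0$ be the common value of $|\det F|$ on $\mathcal K$, and let $L$ be the largest operator norm on $\mathcal K$. Then $u$ is $L$-Lipschitz on every ball in $\mathcal Z$ and maps null sets to null sets. Almost every point of $\mathbb R^N$ therefore has at most one preimage. The area formula gives

$$|u(E)|=d\,|E|\quad\text{for measurable }E\subset\mathcal Z.\tag{11}$$

*Step 1: $u$ has a locally Lipschitz inverse.* Fix an integer $J>(3L)^N/d$. Let $x$ and $r$ satisfy $\bar B(x,(2J+1)r)\subset\mathcal Z$.

Suppose that each sphere $\partial B(x,2jr)$, $1\le j\le J$, contains a point $x_j$ with $|u(x_j)-u(x)|<2Lr$. The balls $B(x_j,r)$ are disjoint, and all are mapped into $B(u(x),3Lr)$. Then (11) gives $dJ\le(3L)^N$, a contradiction.

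So for some $j\le J$, the ball $B'=B(x,2jr)$ has $u(\partial B')$ disjoint from $B(u(x),2Lr)$. By (F4), $\deg(u,B',\cdot)$ is constant on $B(u(x),2Lr)$. This ball contains $u(B(x,r))$, a set of positive measure in which almost every point has exactly one preimage. The degree is therefore $\pm1$, and

$$B(u(x),2Lr)\subset u\big(B(x,2Jr)\big).\tag{12}$$

Hence $u$ is open. If $u(x)=u(x')$ with $x\ne x'$, disjoint neighborhoods of $x$ and $x'$ would have images overlapping in a nonempty open set, contrary to (11). So $u$ is injective. By (12), its inverse $\chi$ is locally Lipschitz on the open set $u(\mathcal Z)$.

*Step 2: $\chi$ is an isometry on each coordinate line.* Let $\|\cdot\|_*$ be the dual norm. Take $F\in\mathcal K$ and put $m_i=F^{-1}e_i$. Replacing row $i$ of $F$ by a vector $a$ multiplies the determinant by $a\cdot m_i$. Maximality gives $|a\cdot m_i|\le1$ whenever $\|a\|\le1$, with equality at $a=F_i$. Thus $\|m_i\|_*=1$.

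The chain rule gives $\nabla\chi=(\nabla u\circ\chi)^{-1}$ almost everywhere. Hence $\|\partial_i\chi\|_*=1$ almost everywhere.

Let $Q\subset u(\mathcal Z)$ be an open axis-parallel cube so small that $\chi(Q)$ lies in a ball contained in $\mathcal Z$. Integrating along almost every line and using continuity, we get

$$\|\chi(y+se_i)-\chi(y)\|_*\le|s|\quad\text{whenever }y,\ y+se_i\in Q.$$

On the ball, $\|\nabla u_i\|\le1$ implies $|u_i(z)-u_i(z')|\le\|z-z'\|_*$. Since $u_i(\chi(y))=y_i$, the reverse inequality holds too. Therefore

$$\|\chi(y+se_i)-\chi(y)\|_*=|s|.\tag{13}$$

*Step 3: $\chi$ is affine.* The dual of a differentiable norm is strictly convex. In a strictly convex space, equality in the triangle inequality forces the vectors to point in the same direction. By (13), $\chi$ is thus affine in each variable separately on $Q$, and so it is a polynomial.

For any $i$ and $j$, the derivative $\partial_i\chi$ is affine in $y_j$ and takes values in the unit sphere of $\|\cdot\|_*$. This sphere contains no segment, so $\partial_j\partial_i\chi=0$. Hence $u$ is locally affine, and it is affine because $\mathcal Z$ is connected. ∎

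**Proof of Theorem 2.** The norm $\|\cdot\|_\xi$ is differentiable away from $0$ by dominated convergence. For $p=1$ this uses $\mathbb P(a\cdot\xi=0)=0$ for $a\ne0$, which holds because $\xi$ has a density.

If the theorem failed for some $\varepsilon$, there would be an asymptotically optimal sequence in which every member violates the conclusion. By Theorem 1 and Proposition 1, a subsequence of the centered maps $u_\sigma$ converges in $L^p$ to $Fz+b$ with $F\in\mathcal K$. So (3) eventually holds along it.

For $p>1$, Lemma 2 gives $\Delta_\sigma\rightharpoonup Fv$, and (10) gives $\|\Delta_\sigma\|_{\mathcal X}\to\|Fv\|_{\mathcal X}$. The space $\mathcal X$ is uniformly convex, so $\Delta_\sigma\to Fv$ in norm. Also $w_\sigma^{1/p}Fv\to Fv$ in $\mathcal X$ by dominated convergence. Hence

$$\mathbb E\|h_\sigma(\tilde z)-h_\sigma(z)-Fv\|_p^p=\|\Delta_\sigma-w_\sigma^{1/p}Fv\|_{\mathcal X}^p\to0.$$

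So (4) eventually holds too, a contradiction. ∎

**Proof of Proposition 2.** Put $\delta^+=\|h(\tilde z)-h(z)\|_p^p$, and define $\delta_i$ likewise for the $i$-th negative. By definition,

$$\mathcal L_{\sigma,M}=\mathbb E\Big[\delta^++\log\Big(e^{-\delta^+}+\sum_ie^{-\delta_i}\Big)\Big].$$

Let $m=\mathbb E[e^{-\delta_1}\mid z]$ and $T=(Mm)^{-1}\sum_ie^{-\delta_i}$. Then $\mathbb E[T\mid z]=1$, $\operatorname{Var}(T\mid z)\le1/(Mm)$, and

$$\mathcal L_{\sigma,M}-\log M-\mathcal L_\sigma=\mathbb E\log\Big(T+\frac{e^{-\delta^+}}{Mm}\Big).$$

By $\log x\le x-1$, this difference is at most $\mathbb E[1/m]/M$.

For the lower bound, note that $T\ge e^{-\Lambda}$ with $\Lambda=N(2\beta)^p$. Treating $T\ge1/2$ and $T<1/2$ separately gives

$$\log T\ge T-1-4\Lambda(T-1)^2.$$

The difference is therefore at least $-4\Lambda\,\mathbb E[1/m]/M$.

Finally, cover the output box with at most $C_N\beta^N$ disjoint unit cells. The quantity $m$ is at least $e^{-N}$ times the probability of the cell containing $h(z)$. Summing over cells gives $\mathbb E[1/m]\le e^NC_N\beta^N$. ∎

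### A.4 Proofs for Section 3.3

**Proof of Theorem 3.** In both cases we show that

$$\|a\|_\xi\ge|aD|,\ \text{ with equality exactly when $a$ is supported in one class.}\tag{14}$$

Here $a$ is a row vector, and in (b) the classes are singletons. Write $\alpha=aD$ and normalize $|\alpha|=1$.

(a) Put $\hat s_j=s_j/(\mathbb Es_j^p)^{1/p}$ and $D_{jj}=(p\,\mathbb E|G_1|^p\,\mathbb Es_j^p)^{1/p}$. Conditioning on $s$ and using strict concavity of $x^{p/2}$ gives

$$\|a\|_\xi^p=\mathbb E\Big(\sum_j\alpha_j^2\hat s_j^2\Big)^{p/2}\ge\sum_j\alpha_j^2\,\mathbb E\hat s_j^p=1.$$

Equality holds exactly when the $\hat s_j$ with $\alpha_j\ne0$ coincide almost surely. This is (14).

(b) Put $D_{jj}=(4\,\mathbb E\xi_j^4)^{1/4}$. Expanding the fourth moment gives

$$\|a\|_\xi^4=1+\sum_{j\ne l}\Big(\frac{3}{\sqrt{k_jk_l}}-1\Big)\alpha_j^2\alpha_l^2.$$

All coefficients are positive, so (14) holds.

Now let $F$ be feasible in (2). By (14), the rows of $FD$ have Euclidean length at most $1$. Hadamard's inequality gives $|\det FD|\le1$, with equality exactly when $FD$ is orthogonal. In that case every row attains equality in (14). Conversely, each matrix listed in the theorem is feasible and attains the bound. This identifies $\mathcal K$.

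Finally, $\mathcal K\subset O(N)D^{-1}$, which is the set (2) for the differentiable norm $a\mapsto|aD|$. Applying Proposition 1 with this norm, the proof of Theorem 2 goes through even if $\xi$ has no density. ∎

**Proof of Theorem 4.** The encoder $\ell z/\sigma$ is admissible. By (7), (8) and Lemma 1, every subsequence of $\sigma h_\sigma$ has a further subsequence converging in $L^2$ to some $u\in W^{1,2}$ with values in $[0,\ell]^N$. Its entropy $H=H(u(z))$ is at most $N\log\ell$. With $|\cdot|$ the Frobenius norm, Lemmas 2 and 3 and (7) give

$$\lambda\int|\nabla u|^2-H\le\lambda N\ell^2-N\log\ell.\tag{15}$$

The arithmetic–geometric mean inequality, Jensen's inequality and Lemma 4 give

$$\int|\nabla u|^2\ge N\int|\det\nabla u|^{2/N}\ge N\exp\Big(\frac2N\int\log|\det\nabla u|\Big)\ge Ne^{2H/N}.\tag{16}$$

Since $2\lambda\ell^2\le1$, the function $H\mapsto\lambda Ne^{2H/N}-H$ is strictly decreasing on $(-\infty,N\log\ell]$. Thus (15) forces $H=N\log\ell$ and equality throughout (16).

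It follows that $\nabla u\in\ell\,O(N)$ almost everywhere and that $u$ is injective on a set of full measure. By Proposition 1, $u/\ell$ is a Euclidean isometry. It maps the closed unit cube into itself, so it is a symmetry of the cube. ∎

### A.5 Proofs for Section 3.4

**Proof of Proposition 3(a).** Suppose $h(z)=az+b$ with $a\ne0$ is a minimizer. Let $P(z,z')$ be the true conditional density, and put

$$Q(z,z')=\frac{e^{-a^2(z-z')^2}}{\int_0^1e^{-a^2(z-s)^2}\,ds}.$$

The derivative of the loss in a bounded direction $\phi$ is

$$2a\iint(z-z')\,(\phi(z)-\phi(z'))\,(P-Q)(z,z')\,dz\,dz'.$$

It vanishes for every $\phi$. Hence, for almost every $z$,

$$\int_0^1(z-z')[P(z,z')+P(z',z)]\,dz'=\int_0^1(z-z')[Q(z,z')+Q(z',z)]\,dz'.$$

By symmetry, the left side is zero on $(2\sigma,1-2\sigma)$. The right side is real-analytic on $\mathbb R$ and negative at $z=0$, so it cannot vanish on an interval. ∎

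**Proof of Proposition 3(b).** Since $\rho\equiv1$, the loss is the cross-entropy between the true conditional and the conditional $\propto e^{-|h(\tilde z)-h(z)|^p}$. These agree for $h=z/\sigma$, which is therefore a minimizer.

Adding $\mathbf 1_{z>1/2}/\sigma$ decreases no distance, so the second term of (1) does not increase. A positive pair straddles $1/2$ with probability at most $C\sigma\,\mathbb E|\xi|$. By subadditivity of $x^p$, the first term increases by at most $C\sigma^{1-p}$, which tends to $0$. ∎

**Proof of Proposition 3(c).** Write $\kappa=\kappa_1$, now with $q=p$. Its Fourier transform satisfies $\hat\kappa(\omega)<0$ for some $\omega>0$. Otherwise $e^{-|y|^p}=1+o(y^2)$ would be the characteristic function of a variable with zero variance, which is impossible.

Let $\nu$ mix centered Gaussians with standard deviations $1/n$ and $n$. Give the second a weight of order $n^{-p}$, chosen so that $\mathbb E|\xi|^p=1/p$. Then $\mathbb E|\xi|^{p-2}\to0$ as $n\to\infty$. Put $\bar{\mathcal L}_\sigma=\mathcal L_\sigma-\log\sigma-\log Z_p$.

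*Affine encoders.* Consider $h=F_\sigma z/\sigma$. Along a subsequence on which $|F_\sigma|/\sigma$ is bounded, $\mathcal L_\sigma$ is bounded below, so $\bar{\mathcal L}_\sigma\to\infty$. Along a subsequence on which $|F_\sigma|/\sigma\to\infty$, we use

$$\bar{\mathcal L}_\sigma=|F_\sigma|^p\,\mathbb E|v|^p-\log|F_\sigma|+\int_0^1\log\big(\mathbf 1_{(0,1)}*\kappa_{\sigma/|F_\sigma|}\big).$$

The integral tends to $0$, and $\mathbb E|v|^p\to1/p$. Minimizing over $F_\sigma$ shows that every sequence of affine encoders has $\liminf\bar{\mathcal L}_\sigma\ge1/p$.

*A better encoder.* Take $h(z)=T(z/\sigma)$, where $T(y)=y+\epsilon\sin\omega y$ and $0<\epsilon\omega\le1/2$. Let $\langle\cdot\rangle$ denote the average over one period.

As $\sigma\to0$, the alignment term tends to $\mathbb E\langle|\xi+\epsilon\zeta|^p\rangle$, where $\zeta=\sin\omega(y+\xi)-\sin\omega y$. We have $\langle\zeta\rangle=0$ and $|\zeta|\le\min(2,\omega|\xi|)$. By Taylor's theorem, this limit is at most

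$$\frac1p+C_p\,\epsilon^2\,\mathbb E|\xi|^{p-2}.$$

For the uniformity term, let $r=(T^{-1})'$. This function is periodic, has mean $1$, and satisfies $r(x)=1-\epsilon\omega\cos\omega x+O(\epsilon^2)$. Extending the integral over negatives to all of $\mathbb R$ only increases the term. Its contribution to $\limsup\bar{\mathcal L}_\sigma$ is therefore at most

$$\langle r\log(\kappa*r)\rangle\le\log\langle r\,(\kappa*r)\rangle=\tfrac12\epsilon^2\omega^2\hat\kappa(\omega)+O(\epsilon^3),$$

where the inequality is Jensen's.

Choose $n$ so large that $C_p\,\mathbb E|\xi|^{p-2}<\frac14\omega^2|\hat\kappa(\omega)|$, and then choose $\epsilon$ small. This gives $\limsup\bar{\mathcal L}_\sigma(h)<1/p$, which proves the claim. ∎
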